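# Full Law Identification in Graphical Models of Missing and Censored Data with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Incomplete records influence later decisions, and many are incomplete because follow-up ends early. Nabi, Bhattacharya and Shpitser (2020) characterized identification of the full data law when each variable has its own binary missingness indicator and recorded values cause nothing. We remove both restrictions. We give one necessary and sufficient graphical condition for data that combine item nonresponse, dropout, right censoring and competing risks, in discrete or continuous time. The graph may contain hidden variables and any acyclic feedback from the records. For densities bounded away from zero and infinity, the full law is a Lipschitz function of the observed law whenever the condition holds. It follows that every submodel can be estimated at essentially its complete-data rate. We also show that the same condition governs smooth parameterization of the observed law, a problem those authors left open.

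## 1 Introduction

Clinical and social data are usually incomplete in several ways at once. Tests are not ordered, participants drop out, and one event prevents another from being seen. The incomplete record also feeds back into the process under study. A physician chooses the next test or treatment from the chart, blanks included, while the patient's attendance responds to a true state of health that the chart may not show.

Graphical models state such assumptions explicitly (Mohan et al., 2013). Bhattacharya et al. (2019) found that self-censoring edges and colluders prevent identification of the *full law*, the joint law of the variables and their missingness indicators. Nabi et al. (2020) proved that *colluding paths* are the only obstruction, even with hidden variables. Their proof places every identified graph inside the itemwise conditionally independent nonresponse (ICIN) model (Shpitser, 2016; Sadinle and Reiter, 2017; Malinsky et al., 2022). It requires that observed proxies have no children. Later work treats interference (Srinivasan et al., 2023), rank conditions (Tikka and Karvanen, 2024), and the law of the substantive variables alone (Guo and Nabi, 2026; Karvanen, 2026).

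Proxies do have children in the permutation model of Robins (1997) and in the graphs of Nabi et al. (2022). Saki and Faghihi (2026) show that, for finite tables, the permutation model is the only saturated identified model in that class. We know of no proof of a complete identification criterion for the class as a whole.

For censored event times, dependence between competing times is not identified (Tsiatis, 1975). Multivariate laws are identified under independent censoring (Langberg and Shaked, 1982; Dabrowska, 1988) and under coarsening at random with positivity (Gill et al., 1997). Closest to our setting, Pruitt (1993) identifies bivariate survival curves under conditional independence assumptions. Røysland et al. (2022) give sufficient graphical conditions for identifying causal effects from event histories. Here too we know of no complete criterion.

We prove a sound and complete criterion that covers both settings and their combinations. The full law is identified exactly when no collider path joins a variable to a vertex that reveals one of its censors. The earlier proof does not extend, because the ICIN restrictions fail under feedback and censored data may lack complete cases. We instead recover the distribution of each censored value from units that were followed for longer, after dividing out the feedback. A lexicographic order shows that this is not circular. In continuous time, the same order yields a norm in which errors contract.

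The argument also addresses two questions raised by Nabi et al. (2020). It gives estimation rates for all bounded submodels of an identified graph. It also gives smooth parameterizations of the observed law for identified graphs in their class, and we show that these need not exist otherwise.

## 2 Preliminaries

We work with directed acyclic graphs (DAGs) that may have hidden vertices with unrestricted state spaces. The *latent projection* of such a DAG is an acyclic directed mixed graph (ADMG) $\mathcal G$ on the other vertices. It has $A\to B$ if some directed path from $A$ to $B$ has only hidden interior vertices. It has $A\leftrightarrow B$ if a hidden vertex has such paths to both $A$ and $B$.

A *district* is a connected component under bidirected edges. A *collider path* is a path on which both edges at every interior vertex have an arrowhead at that vertex. A single edge counts as a collider path.

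We use the ordered local Markov property (Tian and Pearl, 2002; Richardson, 2003). Fix a topological order, and let $D$ be the district of a vertex $V$ in the subgraph on $V$ and its predecessors. Call $D\cup\operatorname{pa}_{\mathcal G}(D)$ the *family* of $V$. Under any law generated by the hidden variable DAG, $V$ is independent of its remaining predecessors given the other members of its family.

## 3 Censored Data Models

Let $Z=(Z_1,\dots,Z_d)$ collect the substantive variables, missingness indicators and censoring times. Their state spaces are standard Borel. Each variable has two known attributes:

- a *clock* $\tau_j=\tau_j(Z_j)\in[0,\infty]$, the time at which it would be seen;
- a set of *censors* $\Gamma_j\subseteq\{1,\dots,d\}\setminus\{j\}$, the variables that can prevent it from being seen.

Put $E_j=\Gamma_j\cup\{j\}$. We assume that censoring is transitive:
$$k\in E_j\ \Longrightarrow\ E_k\subseteq E_j. \tag{1}$$

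The *exit time* of $Z_j$ is $s_j=\min_{k\in E_j}\tau_k$. The variable is *recorded* if $\tau_j=s_j$ and *censored* otherwise. Its *record* $Y_j$ lists the pairs $(k,Z_k)$ with $k\in E_j$ and $\tau_k=s_j$. The analyst sees $Y=(Y_1,\dots,Y_d)$.

The following schemes, and combinations of them, are of this form.

| Scheme | Clocks | Censors |
|---|---|---|
| Always observed | Any | None |
| Item nonresponse | $X^{(1)}$ has clock $1$; $R$ has clock $0$ if $R=0$ and $\infty$ if $R=1$ | $R$ censors $X^{(1)}$ |
| Dropout | Visit $t$ has clock $t+\frac12$; $R_t$ has clock $t$ or $\infty$ | $R_t$ censors visits from $t$ on, and later indicators |
| Right censoring | The times $T$ and $C$ | $C$ censors $T$; $T$ censors $C$ unless $C$ is always known |
| Competing risks | The latent event times | Each censors the others |

Under item nonresponse, the record of $X_i^{(1)}$ is the usual proxy $X_i$. We say that time is *discrete* if every clock takes finitely many values. This includes item nonresponse with arbitrary state spaces.

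A *censored data graph* $\mathcal G$ is the latent projection onto $Z\cup Y$ of a hidden variable DAG in which each $Y_j$ has exactly the parents $\{Z_k:k\in E_j\}$. Edges into records are called *deterministic*. **The only other restriction is acyclicity.** Records and censors may cause substantive variables, other censors and hidden variables.

### 3.1 Identification in Censored Data Models

Fix a product probability measure $\mu=\mu_1\otimes\dots\otimes\mu_d$. Unsubscripted expectations and the $L^2$ norm $\|\cdot\|$ refer to $\mu$. We make two assumptions throughout.

**Positivity.** The full law of $Z$ has a strictly positive density $p$ with respect to $\mu$. Every censor $Z_c$ has a state $\omega_c$ with $\tau_c(\omega_c)=\infty$ and $\mu_c(\{\omega_c\})\ge\delta>0$.

**Non-degeneracy.** No $\mu_j$ is a point mass. Every censor $Z_c$ has a time $t_c$ with $\mu_c(\tau_c\le t_c)>0$ such that, whenever $c\in\Gamma_j$, the set $\{\tau_j>t_c\}$ contains two disjoint sets of positive $\mu_j$-measure.

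For an indicator, $\omega_c$ means "observed". For an event time, it means "no event by the end of the study". Non-degeneracy says that each censor can hide something, and we use it only to prove non-identification. We call $p$ *$\beta$-bounded* if $1/\beta\le p\le\beta$.

Number the variables in a topological order, and put $\ell(j)=\max E_j$. Write the family of $Z_k$ as $\{Z_i:i\in A_k\}\cup\{Y_i:i\in B_k\}$. Then $\ell(i)<k$ for every $i\in B_k$. Let $m_k=\mathbb E[p\mid Z_1,\dots,Z_k]$ be the marginal densities, with $m_0=1$. The ordered local Markov property gives
$$p=\prod_{k=1}^d p_k,\qquad p_k=\frac{m_k}{m_{k-1}}\ \text{ a function of }(z_{A_k},y_{B_k}). \tag{2}$$

We call $p$ *Markov relative to $\mathcal G$* if (2) holds almost everywhere. We then fix positive versions of the $p_k$ that depend only on the stated arguments. Our identification results need only (2), and our counterexamples are generated by the hidden variable DAG. The criterion therefore applies to both models.

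The observed law has density $\bar p=\mathbb E[p\mid Y]$. The full law is *identified* in a model if $\bar p=\bar p'$ implies $p=p'$ almost everywhere. A *cell* is a set of configurations that share one value of $Y$.

**Lemma 1.** *The cell of $z$ consists of the configurations that agree with $z$ on its recorded variables and have $\tau_j>s_j(z)$ for each of its censored variables. Under $\mu$, the censored variables are independent given $Y$, with laws $\mu_j(\cdot\mid\tau_j>s_j)$.*

All proofs are in Appendix C.

## 4 Limits of Current Methods

**Scenario 1.** A clinic may run three tests, whose true results have an arbitrary positive joint law. Decisions respond both to symptoms of the true conditions and to results on the chart:
$$p(R\mid X^{(1)})=p(R_1\mid X_2^{(1)},X_3^{(1)})\;p(R_2\mid X_1,X_3^{(1)})\;p(R_3\mid X_1^{(1)},X_2).$$

The second factor depends on $X_1^{(1)}$ only when $R_1=1$. So $R_1$ and $X_1^{(1)}$ are in general dependent given the other indicators and true values, and ICIN fails. The graph is not a permutation graph either: the proxy edges force the order $1,2,3$, which forbids $X_1^{(1)}\to R_3$. Replacing the proxy $X_1$ by its parents creates the colluder $X_1^{(1)}\to R_2\leftarrow R_1$, and that larger model is not identified. The stated model nevertheless is, as Appendix B shows.

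**Scenario 2.** A study follows couples in continuous time, with onset times $T_1,T_2$ and dropout times $C_1,C_2$. Only the earlier of each person's two times is seen. Onsets share hidden causes, and either partner's illness may make the other leave:
$$C_2\leftarrow T_1\leftrightarrow T_2\to C_1.$$
Censoring now depends on times that may be unobserved. When an onset is seen, the dropout time is lost, so there are no complete cases to reweight. We will see that the full law is identified.

**Scenario 3.** Add a hidden cause of dropout, $C_1\leftrightarrow C_2$. We will see that the path $T_1\to C_2\leftrightarrow C_1$ destroys identification.

No single identified supermodel can replace ICIN here. Permutation models for different orders fit the same observed table with different full laws (Saki and Faghihi, 2026, Section 3). The identifying functional must therefore depend on the graph.

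## 5 Full Law Identification in Discrete Time

A vertex *reveals a censor of $Z_j$* if it is a variable $Z_c$ with $c\in\Gamma_j$, or a record $Y_i$ with $E_i\cap\Gamma_j\ne\emptyset$.

A **colluding path** is a collider path, with no deterministic edges, between a variable and a vertex that reveals one of its censors.

For item nonresponse with childless proxies, this is the definition of Nabi et al. (2020). It can be checked in polynomial time by inspecting each district together with its parents.

For $j$ with $\Gamma_j\ne\emptyset$, let $N_jz$ be $z$ with every censor $z_c$, $c\in\Gamma_j$, replaced by $\omega_c$. Thus $Z_j$ is recorded at $N_jz$. This change can alter later decisions that read the records, so we divide those decisions out:
$$F_j=\{k: j\in E_i\text{ for some }i\in B_k\},\qquad q_j=\frac{p}{\prod_{k\in F_j}p_k}.$$

**Lemma 2.** *Let $\mathcal G$ have no colluding path, let $p$ be Markov relative to $\mathcal G$, and let $\Gamma_j\neq\emptyset$. If $z$ and $z'$ lie in one cell and differ only in coordinate $j$, then*
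$$\frac{p(z')}{p(z)}=\frac{q_j(N_jz')}{q_j(N_jz)}. \tag{3}$$
*Moreover, $q_j$ is a ratio of products of margins $m_k$ with $k\ge\ell(j)$.*

These margins integrate over later variables, including configurations with *more* censoring than $z$. Induction on the number of censored variables therefore fails. We instead fix a total order $\preceq$ on the indices along which $\ell$ is non-decreasing. We compare the vectors $s=(s_j)$ lexicographically in that order.

**Lemma 3.** *Suppose $Z_j$ is censored at $z$, and $\tilde z$ agrees with $N_jz$ in coordinates $1,\dots,\ell(j)$. Then $s_i(\tilde z)\ge s_i(z)$ for all $i\preceq j$, and $s_j(\tilde z)=\tau_j(z_j)>s_j(z)$. In particular, $s(\tilde z)>_{\rm lex}s(z)$.*

Single-coordinate ratios determine a positive density on a product set up to scale (Brook, 1964). To use this fact, draw $\zeta^0\sim\mu$. Obtain $\zeta^j$ from $\zeta^{j-1}$ by redrawing coordinate $j$ from $\mu_j(\cdot\mid\tau_j>s_j)$ if it is censored, and leaving it unchanged otherwise. By Lemma 1, every $\zeta^j$ has law $\mu$, all have the same records, and $\zeta^d$ is independent of $\zeta^0$ given $Y$. Telescoping (3) gives
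$$p(z)=\bar p(z)\Bigg/\ \mathbb E\Bigg[\prod_{j\text{ censored}}\frac{q_j(N_j\zeta^j)}{q_j(N_j\zeta^{j-1})}\ \Bigg|\ \zeta^0=z\Bigg]. \tag{4}$$

**Theorem 1.** *In discrete time, a full law that is Markov relative to a censored data graph with no colluding path is identified. It is obtained by evaluating (4) in decreasing lexicographic order of $s(z)$.*

## 6 Full Law Identification in Continuous Time

With continuous clocks, (4) is a nonlinear integral equation and there is no finite recursion. We prove uniqueness through a quantitative bound.

**Theorem 2.** *Let the clocks be arbitrary, and let $\mathcal G$ have no colluding path. There is a constant $\kappa_0=\kappa_0(d,\beta,\delta)$ such that all $\beta$-bounded laws $p,p'$ that are Markov relative to $\mathcal G$ satisfy*
$$\|\bar p-\bar p'\|\le\|p-p'\|\le\kappa_0\|\bar p-\bar p'\|.$$

No smoothness, rank or completeness condition is needed. Conversely, any colluding path produces a perturbation that the data cannot detect.

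**Lemma 4.** *If $\mathcal G$ has a colluding path, then for every $\beta>1$ the hidden variable DAG generates two different $\beta$-bounded full laws with the same observed law.*

Together these give our main result.

**Theorem 3.** *The absence of colluding paths is necessary and sufficient for identification of the full law in every censored data graph. In discrete time this holds for the model of all positive Markov laws. For arbitrary clocks it holds for the model of $\beta$-bounded Markov laws, for every $\beta>1$.*

For laws with positive densities, the criteria of Nabi et al. (2020) are the special case of item nonresponse in which proxies are childless and indicators cause no substantive variable. Theorem 3 also settles the three scenarios above.

## 7 Estimation and Parameterization of the Observed Law

For a set $\mathcal P$ of full laws, let $n_{\rm full}(\varepsilon)$ be the least number of independent draws of $Z$ from which some estimator achieves $\|\hat p-p\|\le\varepsilon$ with probability at least $3/4$, for every $p\in\mathcal P$. Define $n_{\rm obs}(\varepsilon)$ in the same way using draws of $Y$.

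**Theorem 4.** *Let $\mathcal G$ have no colluding path. There is a constant $\kappa=\kappa(d,\beta,\delta)$ such that, for every set $\mathcal P$ of $\beta$-bounded Markov laws and every $0<\varepsilon\le1$,*
$$n_{\rm obs}(\kappa\varepsilon)\le\kappa\,\{n_{\rm full}(\varepsilon)+\varepsilon^{-2}\}.$$

Thus any rate $n^{-a}$ with $a\le1/2$ that is attainable from complete data is attainable from the records, whatever smoothness or parametric assumptions define $\mathcal P$.

Now let all state spaces be finite, with $\mu$ of full support. Nabi et al. (2020, Appendix A) pose the problem of smoothly parameterizing the observed law so that all its constraints are captured.

The *observed model* is the set of observed laws of positive full laws generated by the hidden variable DAG. Its *dimension* is that of the variety defined by all its polynomial equality constraints. Call it *smooth* if it lies in an embedded smooth manifold of that dimension. Any parameterization of the desired kind requires this.

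A *marker* of $Z_j$ is a new, finite-valued, always observed variable whose only parent is $Z_j$ and which causes no other variable. Markers neither create nor remove colluding paths.

**Theorem 5.** *Let the state spaces be finite.*

*(a) If $\mathcal G$ has no colluding path, there is an explicit rational map $\Psi$ on the positive observed tables with the following property. For every set $\mathcal P$ of positive Markov laws, a table $P$ is the observed law of a member of $\mathcal P$ if and only if $\Psi(P)\in\mathcal P$. That member is then $\Psi(P)$.*

*(b) Suppose $\mathcal G$ is a DAG or has childless records. Then $\mathcal G$ has no colluding path if and only if its observed model is smooth and remains so under every addition of markers. In that case the conditional probabilities of the DAG, or the nested Markov parameters, give a smooth parameterization that captures all equality constraints on the observed law.*

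Part (a) converts every constraint on the full law, equality or inequality, into a constraint on the observed law, and shows that there are no others. Part (b) answers the question positively for all identified graphs of Nabi et al. (2020), and negatively for missing data graphs in general. It does not say that every individual non-identified graph fails to be smooth.

## 8 Conclusion

Colluding paths determine full law identification for missing and censored data, with hidden variables and feedback. For bounded densities there is no ill-posed intermediate case: the full law is either not identified or a Lipschitz function of the observed law.

The results have limits. They assume positive densities and a positive chance that each censor never acts, and the continuous-time results assume bounded densities. Our constants grow very rapidly with $d$, and the estimator behind Theorem 4 is not designed for computation. Finally, a colluding path need not prevent identification of the law of the substantive variables alone.

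## Appendix A. Background: Nested Markov Models

Only Theorem 5(b) uses the following facts, which concern finite state spaces.

1. The nested Markov model of an ADMG contains the hidden variable model and satisfies the ordered local Markov property (Richardson et al., 2023).
2. Its positive part is the image of an open subset of Euclidean space under a polynomial map. The parameters are recovered by rational functions defined on all positive tables (Evans and Richardson, 2019).
3. The hidden variable model has the same dimension, and so contains a non-empty relatively open subset of the positive nested model (Evans, 2018).

## Appendix B. Example: The Recursion in Scenario 1

Write $p_r(x)=p(X^{(1)}=x,R=r)$, and let $\propto_j$ denote proportionality as a function of $x_j$. We recover the patterns in the order $111,110,101,100,011,010,001,000$. At each step the observed law fixes the scale within each cell.

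The table $p_{111}$ is observed. Equation (3) gives
$$p_{110}\propto_3p_{111},\qquad p_{101}\propto_2p_{111}+p_{110},$$
$$p_{100}\propto_2p_{111}+p_{110},\qquad p_{100}\propto_3p_{101}.$$
This determines all four patterns with $R_1=1$, and hence $p(R_2\mid x,R_1=1)$. Next,
$$p_{0r_2r_3}\ \propto_1\ \frac{p_{1r_2r_3}}{p(R_2=r_2\mid x,R_1=1)}.$$
The first four relations also hold with leading digit $0$, which completes the recursion. Note that $p_{011}$, with one missing item, is recovered using $p_{100}$, with two.

## Appendix C. Proofs

### Proof of Lemma 1

Configurations in one cell have the same recorded variables, recorded values and exit times. They therefore satisfy the stated conditions.

Conversely, let $z'$ satisfy the conditions, and fix $i$. If $k\in E_i$ attains $s_i(z)$, then $Z_k$ is recorded at $z$ by (1), so $z'_k=z_k$. If $k\in E_i$ is censored at $z$, then $\tau_k(z'_k)>s_k(z)\ge s_i(z)$, again by (1). All other coordinates in $E_i$ are unchanged. Hence $Y_i(z')=Y_i(z)$.

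Thus $Y$ is equivalent to the set of censored indices together with the recorded values. The conditional law follows from Fubini's theorem, applied separately for each set of censored indices. ∎

We will repeatedly use the bound
$$\mathbb E[f\circ N_j]\le\delta^{-d}\,\mathbb E[f]\qquad(f\ge0). \tag{5}$$
It follows by restricting $\mathbb E[f]$ to the event that $Z_c=\omega_c$ for all $c\in\Gamma_j$. In particular, almost-everywhere identities remain valid after composition with $N_j$.

### Proof of Lemma 2

A family consists of a bidirected-connected set of variables and its parents. Any two of its members are therefore joined by a collider path with no deterministic edges. So if $j\in A_k$, no member of the family of $Z_k$ reveals a censor of $Z_j$.

Consider each factor $p_k$ in turn.

- **If $j\in A_k$,** then $p_k$ involves no coordinate in $\Gamma_j$, directly or through a record. Hence $p_k\circ N_j=p_k$. Also $k\notin F_j$, since $j\in E_i$ with $i\in B_k$ would give $\Gamma_j\subseteq E_i$ by (1). The factor contributes equally to both sides of (3).
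- **If $k\in F_j$,** then $j\notin A_k$ by the previous case. Since $z$ and $z'$ have the same records, $p_k(z)=p_k(z')$. The factor cancels on the left and is absent on the right.
- **Otherwise,** $p_k$ does not involve $z_j$ and cancels on both sides.

This proves (3). If $k\in F_j$, then $j\in E_i$ for some $i\in B_k$, so $k>\ell(i)\ge\ell(j)$. The last claim follows from $p=m_d$ and $p_k=m_k/m_{k-1}$. ∎

### Proof of Lemma 3

For $i\preceq j$, the function $s_i$ depends only on coordinates up to $\ell(i)\le\ell(j)$. Hence $s_i(\tilde z)=s_i(N_jz)$. This is at least $s_i(z)$, because $N_j$ lowers no clock. Finally, $s_j(N_jz)=\tau_j(z_j)$, which exceeds $s_j(z)$ because $Z_j$ is censored at $z$. ∎

### Proof of Theorem 1

Let $p,p'$ be positive Markov laws with $\bar p=\bar p'$. The vector $s$ takes finitely many values. Fix one value $\sigma$, and assume that $p=p'$ almost everywhere on $\{s>_{\rm lex}\sigma\}$. For the largest value this is vacuous.

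Suppose $s(z)=\sigma$ and $Z_j$ is censored at $z$. For $k\ge\ell(j)$, Lemma 3 shows that $m_k(N_jz)$ integrates $p$ only over points with $s>_{\rm lex}\sigma$. By Fubini's theorem and (5), $m_k(N_jz)=m'_k(N_jz)$ for almost every such $z$. Lemma 2 then gives $q_j(N_jz)=q'_j(N_jz)$.

Each $\zeta^j$ has law $\mu$ and lies in the cell of $\zeta^0$. The right side of (4) is therefore the same for $p$ and $p'$ almost everywhere on $\{s=\sigma\}$. This completes the induction. ∎

### Proof of Theorem 2

The first inequality is Jensen's. For the second we adapt the exponentially weighted norms of Bielecki (1956), with weights that reproduce the lexicographic order.

Write $a\lesssim b$ if $a$ is at most $b$ times a constant depending only on $d,\beta,\delta$. These constants never depend on the weights. Put $\phi=\log(p'/p)$, so that $|\phi|\lesssim|p'-p|\lesssim|\phi|$. For $\Gamma_j\ne\emptyset$, put $\psi_j=\log(q'_j/q_j)$, and let $\chi_j$ indicate that $Z_j$ is censored. Sums involving $\psi_j$ run over these $j$.

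**Step 1: variation within a cell.** Since $\zeta^d$ is a fresh draw from the cell of $\zeta^0$,
$$\bar p'-\bar p=\bar p\,\big(e^{\phi(\zeta^0)}-1\big)+\mathbb E\Big[p(\zeta^d)\big(e^{\phi(\zeta^d)}-e^{\phi(\zeta^0)}\big)\,\Big|\,\zeta^0\Big].$$
Boundedness gives
$$|\phi(\zeta^0)|\lesssim|\bar p'-\bar p|+\mathbb E\big[|\phi(\zeta^d)-\phi(\zeta^0)|\,\big|\,\zeta^0\big].$$
By Lemma 2,
$$\phi(\zeta^d)-\phi(\zeta^0)=\sum_j\chi_j\{\psi_j(N_j\zeta^j)-\psi_j(N_j\zeta^{j-1})\}.$$
Square, apply Jensen's inequality, and use that each $\zeta^j$ has law $\mu$. For every bounded positive function $w$ of $Y$ we obtain
$$\mathbb E[w\phi^2]\lesssim\mathbb E[w(\bar p'-\bar p)^2]+\sum_j\mathbb E\big[w\chi_j(\psi_j\circ N_j)^2\big]. \tag{6}$$

**Step 2: the feedback factors.** By Lemma 2, $\psi_j$ is a sum of at most $2d+1$ terms $\pm\log(m'_k/m_k)$ with $k\ge\ell(j)$. Each satisfies
$$\{\log(m'_k/m_k)\}^2\lesssim(m'_k-m_k)^2\lesssim\mathbb E[\phi^2\mid Z_1,\dots,Z_k].$$
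So for every non-negative function $v$ of $Z_1,\dots,Z_{\ell(j)}$,
$$\mathbb E[v\psi_j^2]\lesssim\mathbb E[v\phi^2]. \tag{7}$$

**Step 3: the weights.** Let $\nu$ be the sum of the laws of $\tau_1,\dots,\tau_d$ under $\mu$, and put $H(t)=\nu([0,t))\in[0,d]$. For $t\in[0,\infty]$ and $\lambda>0$,
$$\int_{[0,t)}e^{-\lambda\nu([u,t))}\,\nu(du)\le\frac1\lambda. \tag{8}$$
To see this, note that $\{u<t:\nu([u,t))\le x\}$ is empty or an increasing union of intervals $[u_n,t)$ of measure at most $x$. It therefore has measure at most $x$. The integral in (8) is then at most $\int_0^\infty\lambda e^{-\lambda x}x\,dx=1/\lambda$.

For positive numbers $\lambda_i$ to be chosen, define
$$w=\exp\sum_i\lambda_iH(s_i),\qquad w_j=\exp\sum_{i\preceq j}\lambda_iH(s_i),\qquad\Lambda_j=\sum_{i\succ j}\lambda_i.$$
Then $w$ is a function of $Y$, $w_j$ is a function of $Z_1,\dots,Z_{\ell(j)}$, and $w_j\le w\le e^{d\Lambda_j}w_j$.

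When $\chi_j=1$, we have $s_j=\tau_c<\tau_j$ for some $c\in\Gamma_j$. Lemma 3 therefore gives
$$w\chi_j\le e^{d\Lambda_j}\,(w_j\circ N_j)\sum_{c\in\Gamma_j}\mathbf 1\{\tau_c<\tau_j\}\,e^{-\lambda_j\nu([\tau_c,\tau_j))}.$$
Multiply by $(\psi_j\circ N_j)^2$ and integrate first over the coordinates in $\Gamma_j$, on which $N_jz$ does not depend. Applying (8), then (5) and (7), yields
$$\mathbb E\big[w\chi_j(\psi_j\circ N_j)^2\big]\le\frac{e^{d\Lambda_j}}{\lambda_j}\,\mathbb E\big[(w_j\psi_j^2)\circ N_j\big]\lesssim\frac{e^{d\Lambda_j}}{\lambda_j}\,\mathbb E[w\phi^2]. \tag{9}$$

**Step 4: absorption.** By (6) and (9), there is a constant $K=K(d,\beta,\delta)$ with
$$\mathbb E[w\phi^2]\le K\,\mathbb E[w(\bar p'-\bar p)^2]+K\sum_{j=1}^d\frac{e^{d\Lambda_j}}{\lambda_j}\,\mathbb E[w\phi^2].$$
Choose $\lambda_j=2dKe^{d\Lambda_j}$, working backwards along $\preceq$. The last term then equals $\frac12\mathbb E[w\phi^2]$, which is finite and can be moved to the left. Since $1\le w\le\exp(d\sum_i\lambda_i)$, and this bound depends only on $d,\beta,\delta$, the theorem follows. ∎

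### Proof of Lemma 4

We perturb the density $1$, which every graph generates. Transmitting dependence along a collider path by hidden signs is a standard device; compare Evans (2018) and Saki and Faghihi (2026).

Write the path as $Z_j,V_1,\dots,V_n,W$ with $n\ge0$, where $W$ reveals the censor $c\in\Gamma_j$. The $V_e$ are variables, because only deterministic edges point into records. By non-degeneracy we can choose the following functions, all bounded by $1$ in absolute value:

- $g(Z_j)$, non-zero with mean zero, vanishing outside $\{\tau_j>t_c\}$;
- $a_e(V_e)$, nowhere zero with mean zero, for $e=1,\dots,n$;
- $h(W)=\mathbf 1\{\tau_c\le t_c\}$ if $W=Z_c$, and $h(W)=\mathbf 1\{Y_i\text{ lists }Z_c\text{ and }\tau_c\le t_c\}$ if $W=Y_i$.

Put $\Delta=g\,h\prod_ea_e$.

**The perturbation is invisible.** Fix all coordinates except $z_j$. If $\tau_c>t_c$, then $\Delta=0$. Otherwise every $z_j$ with $g(z_j)\ne0$ is censored, and by Lemma 1 all these values give the same $Y$. They therefore give the same $h$, and the $a_e$ do not involve $z_j$. Integrating over $z_j$ shows that $\mathbb E[\Delta f(Y)]=0$ for every bounded $f$. Thus $\mathbb E[\Delta\mid Y]=0$.

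**The perturbation is non-zero.** Consider the event that $g\ne0$, that $\tau_c\le t_c$, and, if $W=Y_i$, that every other member of $E_i$ has clock above $t_c$. Each such member is either a censor, with its state $\omega$, or is $Z_i$ with $c\in\Gamma_i$. So the event has positive measure, and $\Delta\ne0$ on it.

**The graph generates the perturbation.** Let $0<\eta<1$. Variables not mentioned below are drawn from their $\mu_k$, ignoring their parents. Hidden vertices can carry vectors, so each edge of $\mathcal G$ can transmit a separate signal.

Suppose $n=0$. If $W=Z_c$, an edge of any type can generate any joint law of its two endpoints, including $1+\eta\Delta$. If $W=Y_i$, the edge is $Y_i\to Z_j$, and we give $Z_j$ the conditional density $1+\eta gh$.

Suppose $n\ge1$. Then $V_1$ can read $Z_j$. This is immediate if the edge is directed. If it is bidirected, let the hidden cause draw the value from $\mu_j$ and pass it to both vertices. Likewise $V_n$ can read $W$.

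Put $S_0=g$ and $S_n=h$. For $1\le e<n$, place an independent fair sign $S_e$ on the edge $V_e\leftrightarrow V_{e+1}$. Give $V_e$ the conditional density $1+\eta S_{e-1}S_ea_e$. Expand the product of these densities and average over the signs. A term survives only if, for each $e<n$, it includes both or neither of the factors $e$ and $e+1$. The density of $Z$ is therefore $1+\eta^n\Delta$.

In every case, small $\eta$ gives a $\beta$-bounded density that differs from $1$ and has the same observed law. ∎

### Proof of Theorem 3

Sufficiency follows from Theorems 1 and 2, and necessity from Lemma 4. ∎

### Proof of Theorem 4

We combine Theorem 2 with the local entropy method of Le Cam (1973) and Birgé (1983). Assume that $n=n_{\rm full}(\varepsilon)$ is finite and that $\kappa_0\ge1$. Let $\mathcal Q$ be a maximal subset of $\mathcal P$ with pairwise distances above $2\varepsilon$.

Fix $p\in\mathcal P$, and consider $J$ points of $\mathcal Q$ within distance $\rho$ of $p$. Each has Kullback–Leibler divergence at most $\beta\rho^2$ from $p$. The complete-data estimator distinguishes them with probability at least $3/4$. Fano's inequality gives $\frac34\log J\le n\beta\rho^2+\log2$, so
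$$\log J\le2n\beta\rho^2+1. \tag{10}$$
In particular $\mathcal Q$ is finite, since $\mathcal P$ is bounded.

Let $\hat p$ maximize the likelihood of $n'$ draws of $Y$ over $\mathcal Q$. Choose $f_0\in\mathcal Q$ with $\|f_0-p\|\le2\varepsilon$. For $f\in\mathcal Q$, put $D=\|\bar f-\bar f_0\|$ and $u=(\bar f/\bar f_0)^{1/2}-1$. Then $\|u\|\le\beta D/2$, and
$$\mathbb E_p[1+u]=1-\tfrac12\big\|\bar f^{1/2}-\bar f_0^{1/2}\big\|^2+\mathbb E[(\bar p-\bar f_0)u]\le1-\frac{D^2}{8\beta}+\beta\varepsilon D.$$

Put $\kappa_1=32\beta^2\kappa_0$, and suppose $\|f-p\|\ge\rho\ge\kappa_1\varepsilon$. Theorem 2 gives $D\ge\rho/(2\kappa_0)\ge16\beta^2\varepsilon$. The last display is then at most $e^{-\gamma\rho^2}$, where $\gamma=1/(64\beta\kappa_0^2)$. By Markov's inequality, the likelihood of $f$ reaches that of $f_0$ with probability at most $e^{-\gamma n'\rho^2}$.

Apply (10) to the shells $\rho_k\le\|f-p\|<2\rho_k$, where $\rho_k=2^k\kappa_1\varepsilon$. This gives
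$$\Pr{}_p\big(\|\hat p-p\|\ge\kappa_1\varepsilon\big)\le\sum_{k\ge0}\exp\{1-(\gamma n'-8n\beta)\rho_k^2\}.$$
The sum is below $1/4$ once $\gamma n'\ge8n\beta+4\varepsilon^{-2}$. ∎

### Proof of Theorem 5

Let $\operatorname{obs}$ be the linear map that sums a table over each cell.

**Part (a).** Given a positive observed table $P$, process the cells in decreasing lexicographic order of $s$. In each cell fix a reference point. Compute the ratio of every other entry to the reference entry by changing coordinates in increasing order and using the right side of (3). Then scale the entries so that the cell has the mass given by $P$.

By Lemmas 2 and 3, each step uses only entries already computed. It uses only sums, products and quotients of positive numbers. The result $\Psi(P)$ is thus positive and rational in $P$, with no poles at positive tables.

By construction $\operatorname{obs}\Psi(P)=P$. By Lemma 2 and induction over cells, $\Psi(\operatorname{obs}p)=p$ for every positive Markov law $p$. These two identities prove (a).

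**Part (b), without colluding paths.** For a DAG, take as parameters the conditional probabilities at the parent configurations that can occur. With childless records, take the nested Markov parameters of the graph on $Z$.

In both cases we have a polynomial map $\theta\mapsto p_\theta$ from an open set into the positive Markov laws, with a smooth left inverse. By (a), $\theta\mapsto\operatorname{obs}p_\theta$ also has a smooth left inverse, so it is an embedding. Its image contains the observed model.

The observed model in turn contains the image of a non-empty open set of parameters. This is immediate for DAGs and follows from Appendix A otherwise. A polynomial that vanishes on the observed model therefore vanishes on the whole image. So the two sets have the same equality constraints and the same dimension. The argument applies equally after markers are added.

**Part (b), with a colluding path.** Take $p\ne p'$ from Lemma 4. Add markers of $Z_1,Z_2,\dots$ in turn, each with a positive invertible square matrix as its conditional law. With all $d$ markers the observed laws differ, because the law of the markers determines that of $Z$. Let $j$ be the first stage at which they differ.

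Let $f,f'$ be the full tables with markers of $Z_1,\dots,Z_{j-1}$ only. Then $\operatorname{obs}f=\operatorname{obs}f'$, but $\operatorname{obs}((f'-f)g_0)\ne0$ for some function $g_0$ of $z_j$. Let $Z_j$ have $n_j$ states, and define
$$\mathcal U=\{\operatorname{obs}(fg)\},\qquad\mathcal U'=\{\operatorname{obs}(f'g)\},$$
where $g$ ranges over all functions of $z_j$.

On a cell that records $Z_j=a$, both $\operatorname{obs}(fg)$ and $\operatorname{obs}(f'g)$ equal $g(a)\operatorname{obs}f$. By positivity every value $a$ is recorded in some cell. Hence $\dim\mathcal U=n_j$, and no non-zero element of $\mathcal U$ vanishes on all such cells. The non-zero vector $\operatorname{obs}((f'-f)g_0)$ does vanish on them. It follows that
$$\dim(\mathcal U+\mathcal U')\ge n_j+1.$$

Now give $Z_j$ a marker with $L$ states and conditional law $\{1+t\,g(z_j)b(o)\}/L$, where $\sum_ob(o)=0$. Start from $f$ or $f'$, and vary $t$ near zero. This gives line segments in the observed model that all pass through $\operatorname{obs}f\otimes\text{uniform}$. Their directions span a space of dimension at least $(n_j+1)(L-1)$. Any embedded manifold containing the model has at least this dimension.

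However, the observed law is a polynomial function of the last marker's conditional law and the full table of the other variables. The model therefore has dimension at most $n_j(L-1)+M$, where $M$ does not depend on $L$. For $L>M+1$ it is not smooth. ∎
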